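\documentclass{llncs}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Online Speed Scaling with Sleep States and Additive Transition Costs: Speed $e$ Is the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study online energy minimization for preemptive jobs with deadlines on one processor that can change its speed and can sleep. The known competitive ratios for this problem depend on how fast the power function grows, and they assume that changing speed is free. We allow any continuous increasing convex power function, static power, a speed limit, any finite number of sleep states, and additive transition costs: raising the speed from $s$ to $s'$ costs $V(s')-V(s)$ for an arbitrary continuous nondecreasing $V$.

For every $0<\varepsilon\le1$ we give a deterministic $(e+\varepsilon)$-speed algorithm that meets all deadlines of every feasible instance and is $O(1/\varepsilon)$-competitive, with a constant that does not depend on the processor. The number $e$ cannot be lowered: on one such processor, no algorithm with speed below $e$ has a bounded ratio. Nor can additivity be dropped: if every change of speed costs one unit, no constant speed gives a bounded ratio. Without extra speed, our algorithm is $O(\mu e^{\mu})$-competitive for unbounded speeds, power $s^\alpha+g$ and $V(s)=\kappa s^\gamma$, where $\mu=\max\{\alpha,\gamma\}$.

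\noindent\textbf{Keywords:} speed scaling, sleep states, transition costs, online algorithm, resource augmentation
\end{abstract}

\section{Introduction}

A processor can save energy by running slowly or by switching itself off. The two methods conflict, since the first favours spreading work out and the second favours doing it in batches. Moreover, waking up costs energy, and so does raising the voltage to reach a higher speed. A scheduler has to weigh these costs without knowing which jobs will arrive next.

The standard model is due to Yao, Demers and Shenker \cite{yao}. A job $J_i$ has a volume $w_i>0$ that must be processed in its \emph{window} $[r_i,d_i]$, and preemption is allowed. Running at speed $s$ takes power $s^\alpha$, where $\alpha>1$. An online algorithm learns of $J_i$ at its release time $r_i$. It is \emph{$c$-competitive} if it meets all deadlines and always uses at most $c$ times the optimal offline energy.

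Yao et al.\ proposed the algorithms Average Rate and Optimal Available (OA). Bansal, Kimbrel and Pruhs \cite{bkp} proved that OA has ratio $\alpha^\alpha$ and gave an algorithm with ratio $2(\frac{\alpha}{\alpha-1})^\alpha e^\alpha$. They also showed that the optimal ratio for minimizing the maximum speed is $e$. Bansal et al.\ \cite{qoa} analysed qOA, which runs a constant factor faster than OA, and proved a lower bound of $e^{\alpha-1}/\alpha$ for deterministic algorithms.

This lower bound shows that no single ratio holds for all power functions. We therefore use resource augmentation \cite{kp}. A \emph{$\sigma$-speed} algorithm does $\sigma s$ units of work per unit of time while paying for speed $s$, and it is compared with an optimum that has no such advantage. For polynomial costs the extra speed can be traded for a constant factor in energy.

\subsection{Our contribution}

Irani, Shukla and Gupta \cite{irani} added static power and a sleep state to the model. In the usual form, an active processor uses power $s^\alpha+g$, a sleeping one uses none, and waking up costs $L$. They gave a competitive algorithm based on Average Rate. Han et al.\ \cite{han} adapted OA and obtained the ratio $\max\{4,2+\alpha^\alpha\}$, which Nguyen \cite{thang} sharpened to $\max\{4,\alpha^\alpha\}$. Kumar and Shannigrahi \cite{ks}, whose paper is our starting point, adapted qOA and obtained $\max\{4,2+(2-1/\alpha)^\alpha2^{\alpha-1}\}$. All of these results assume one sleep state and free changes of speed.

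Richer transition costs are well understood when the work cannot be moved in time \cite{ais,lin,oco}. With deadlines, they have been studied for switching fixed-speed machines on and off \cite{adnan,chen,bid}. To our knowledge, no competitive algorithm was known for deadlines, speed scaling, sleep states and costly changes of speed together. We give one guarantee for the following class of processors.

\begin{itemize}
\item \emph{Speeds.} An active processor runs at any speed between $0$ and a limit $s_{\max}\in(0,\infty]$. Its power is a continuous function $P(s)=g+s\,\eta(s)$, where $g\ge0$ and $\eta$ is nonnegative and nondecreasing. Every continuous nondecreasing convex $P\ge 0$ has this form. If $s_{\max}=\infty$, we assume that $P$ is not constant.
\item \emph{Sleep states.} State $0$ is the \emph{idle} state, that is, the active state of speed $0$. There are $k\ge0$ sleep states $1,\dots,k$. State $i$ has power $g_i$ and wake-up energy $L_i$, where $g=g_0\ge\dots\ge g_k=0$ and $0=L_0\le\dots\le L_k$. The processor starts in state $k$, the \emph{bottom} state.
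\item \emph{Additive transition costs.} Let $V$ be continuous and nondecreasing with $V(0)=0$. Give state $i$ the \emph{height} $L_k-L_i$ and speed $s$ the height $L_k+V(s)$. A transition costs the height gained, if any. Thus waking from state $i$ to speed $s$ costs $L_i+V(s)$, and going from speed $s$ to $s'>s$ costs $V(s')-V(s)$.
\end{itemize}

The model of \cite{han,ks} is the case $P(s)=s^\alpha+g$, $k=1$, $V=0$ and $s_{\max}=\infty$. Instances are finite and \emph{feasible}, which means that they can be scheduled without extra speed.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that, for every processor as above and every $0<\varepsilon\le1$, the deterministic online algorithm LL of Section~\ref{alg} is $(e+\varepsilon)$-speed $(C/\varepsilon)$-competitive.
\end{theorem}

\begin{corollary}\label{poly}
Let $s_{\max}=\infty$, $P(s)=s^\alpha+g$ and $V(s)=\kappa s^\gamma$, where $\alpha>1$, $\gamma>0$ and $\kappa\ge0$. Put $\mu=\max\{\alpha,\gamma\}$. For any sleep states as above, there is an $O(\mu e^\mu)$-competitive algorithm without extra speed.
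\end{corollary}

\begin{corollary}\label{finite}
Suppose that the processor is restricted to finitely many positive speeds $s_1<\dots<s_r$, with $s_{i+1}\le\beta s_i$ for some $\beta\ge1$. Then there is an $(e+\varepsilon)$-speed $O(\beta/\varepsilon)$-competitive algorithm for every $0<\varepsilon\le1$.
\end{corollary}

In the model of \cite{ks}, Corollary~\ref{poly} replaces $\Theta(4^\alpha)$ by $O(\alpha e^\alpha)$. Our proof gives $C=3\cdot10^5$, which we have not optimized, so for small $\alpha$ the earlier bounds remain numerically better in that model. The next theorem shows that neither the speed nor the additivity in Theorem~\ref{main} can be given up.

\begin{theorem}\label{lower}
Let $\alpha>1$ and $s_{\max}=\infty$. In each of the following cases, no $\sigma$-speed online algorithm has a bounded ratio, even if it is randomized.
\begin{enumerate}
\item[(a)] $\sigma<e$, $P(s)=s^\alpha+g$ and $V(s)=e^s-1$, with any sleep states.
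\item[(b)] $\sigma\ge1$ is any constant, $P(s)=s^\alpha$, there is no sleep state, and every change of speed costs one unit in place of an additive cost.
\end{enumerate}
\end{theorem}

Algorithm LL (\emph{Lanes and Leases}) splits each job into a light part and a heavy part. Heavy work occurs only where the optimum pays enough to cover our staying awake. It is placed in \emph{lanes} of geometrically increasing speeds. Light work is postponed and served by \emph{leases}, which are periods of activity long enough to pay for reaching their own speed. Together they determine a speed demand, which the processor follows with a delay on the way down.

Several ingredients come from earlier work. Postponing work in order to sleep longer goes back to \cite{irani,han}. Averaging over shifted geometric sequences gives the ratio $e$ in randomized online bidding \cite{bidding}. Spending as much on advance work as on a forced setup is standard in online service with deadlines; see, for example, \cite{azar}. The rule for following the demand is a rent-or-buy rule in the spirit of the memoryless algorithm of \cite{oco}.

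\section{Algorithm LL}\label{alg}

We order the states from the bottom state, through the sleep states and the idle state, to increasing speeds. The power $p(\omega)$ and the height $h(\omega)$ of a state $\omega$ are nondecreasing in this order. A \emph{schedule} $X$ maps times to states, starts in the bottom state, and has finitely many monotone pieces. Its energy $E(X)$ is $\int p(X)\,dt$ plus its \emph{transition energy}, the upward variation of $h(X)$.

For a closed interval $I$, let $W(I)$ be the volume of the jobs whose windows lie in $I$. We process jobs by Earliest Deadline First (EDF). If work can be done at rate $\rho(t)$, then EDF meets all deadlines provided that
\begin{equation}\label{hall}
\int_I\rho(t)\,dt\ge W(I)\qquad\text{for every interval }I.
\end{equation}
Indeed, if a deadline $b$ is missed, then \eqref{hall} fails for the longest interval $[a,b]$ throughout which work with deadline at most $b$ is pending.

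Let $N=\lceil8/\varepsilon\rceil$ and $\theta_j=e^{j/N}$ for $j\in\mathbb Z$. Then
\[
(1+1/N)\,\theta_j\le\theta_{j+1}\le2\theta_j\qquad\text{and}\qquad\sum_{i\le j}\theta_i\le N\theta_{j+1}.
\]
If $g>0$, we choose the unit of energy so that $g=1$. In that case let $\nu(T)$ be the largest $\theta_j\le s_{\max}$ with $V(\theta_j)\le T$ and $P(\theta_j)\le2$, or $0$ if there is none. This is a speed that we can afford if we stay awake for time $T$. Put
\[
u(T)=T\nu(T),\qquad c(T)=\frac{u(T/2)}{32N},\qquad \varphi(G)=\min_{0\le i\le k}(g_iG+L_i),
\]
and $\varphi(\infty)=L_k$. The function $\nu$ is nondecreasing and is positive for large $T$. Hence $u(2T)\ge2u(T)$, and $c$ is nondecreasing with limits $0$ at $0$ and $\infty$ at $\infty$. The value $\varphi(G)\le L_k$ is the least energy needed to pass a time $G$ between two active moments.

A \emph{filter} has a nondecreasing capacity function $f$ and receives jobs one at a time. It maintains the invariant that, for every interval $I$, the volume it has kept with windows in $I$ is at most $f(|I|)$. An interval of positive length is \emph{full} if equality holds. The \emph{room} for a new job is the least unused capacity of an interval containing its window. This minimum is attained, because only intervals from a release time to a deadline matter. The filter keeps as much of the job as the room allows and passes on the rest. Both parts retain the window, and parts of volume $0$ are discarded. Thus the window of anything passed on lies in a full interval.

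The algorithm has four steps, which run concurrently.

\medskip\noindent\textbf{Step 1: Splitting the jobs.}
If $g=0$, all jobs are \emph{heavy}. Otherwise the jobs go through a filter with capacity $c$. The parts that it keeps are the \emph{light} jobs and the parts that it passes on are the heavy jobs. We write $W(I)=W^L(I)+W^H(I)$ accordingly.

\medskip\noindent\textbf{Step 2: Lanes.}
\emph{Lane} $j\in\mathbb Z$ is a filter with capacity $f(x)=\theta_jx$, and it passes work on to lane $j+N$. So the lanes form $N$ \emph{columns}. A complete copy of every heavy job goes through each column. A column has no first lane, but the room in lane $j$ is at most $\theta_j$ times the length of the window, which is summable as $j\to-\infty$. Lane $j$ receives the volume of the job minus the total room in lanes $j-N,j-2N,\dots$, if this is positive. Sufficiently high lanes have no full interval, so each column keeps the whole job and only lanes up to some finite index are used.

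Let $j(t)$ be the highest lane that keeps a job whose window contains $t$. Define
\[
\lambda_H(t)=\theta_{j(t)-N-1},
\]
or $\lambda_H(t)=0$ if there is no such lane. Lane $j(t)-N$ has a full interval and the instance is feasible, so $\lambda_H(t)\le s_{\max}$.

\medskip\noindent\textbf{Step 3: Leases.}
A \emph{lease} of length $\ell$ taken at time $t$ reserves the speed $\nu(\ell)$ during $[t,t+\ell]$. Let $\lambda_L$ be the largest speed reserved at each time, or $0$ if none is. If $g=0$, no lease is taken. The \emph{supply} of an interval is $S(I)=\frac1N\int_I\lambda_L$, computed from the leases taken so far. Let $W^L_t(I)$ be the part of $W^L(I)$ released by time $t$.

Let $a\le t$ be the release time of a light job, let $T=2^i$ with $i\in\mathbb Z$, and let $I=[a,t+T]$. The pair $(a,T)$ is \emph{due} at time $t$ if
\begin{equation}\label{due}
c(T)<W^L_t(I)\le2c(2T)=\frac{u(T)}{16N}\qquad\text{and}\qquad S(I)<2W^L_t(I).
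\end{equation}
As long as some pair $(a,T)$ is due, pick one and take a lease of length $\max\{T,\varphi(G)\}$. Here $G$ is the time since the previous lease was taken, and $G=\infty$ for the first lease.

After this lease $S(I)\ge u(T)/N$, so the pair is no longer due. Only finitely many pairs ever satisfy the first condition in \eqref{due}. For a fixed pair, $S(I)$ never decreases with $t$, so the pair can become due only when $W^L_t(I)$ jumps. Hence the rule is well defined and takes finitely many leases.

\medskip\noindent\textbf{Step 4: Choosing the state.}
The \emph{demand} is the step function $\lambda=\max\{\lambda_H,\lambda_L\}$. Let $D(t)$ be the state of speed $\lambda(t)$ if $\lambda(t)>0$, and the bottom state otherwise. Let $\omega(x)$ be the lowest state of height at least $x$. The algorithm maintains a number $x$, initially $0$.

\smallskip\noindent\textbf{Case I: $x<h(D(t))$.} Raise $x$ to $h(D(t))$ at once, so that Case II applies.

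\smallskip\noindent\textbf{Case II: $x=h(D(t))$.} Use the state $D(t)$ and leave $x$ unchanged.

\smallskip\noindent\textbf{Case III: $x>h(D(t))$.} Use the state $\omega(x)$ and lower $x$ at rate $p(\omega(x))$.

\smallskip\noindent
The rate $p(\omega(x))$ is nondecreasing and left-continuous in $x$, so this motion is well defined. At all times the state is $\max\{D(t),\omega(x)\}$. Step 4 is the only place where we use the continuity of $P$ and $V$.

\begin{lemma}\label{feasible}
With speed $e+\varepsilon$, algorithm LL meets all deadlines.
\end{lemma}
\begin{proof}
Fix $I=[a,b]$. Let $W_j(I)$ be the volume kept by lane $j$ with windows in $I$, and let $U_j$ be the union of all windows kept by that lane. Applying the capacity of the lane to each component of $I\cap U_j$ gives $W_j(I)\le\theta_j|I\cap U_j|$. Therefore
\[
W^H(I)=\frac1N\sum_jW_j(I)\le\frac1N\int_I\ \sum_{j:\,t\in U_j}\theta_j\,dt\le e^{1+2/N}\int_I\lambda_H .
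\]

Next let $w=W^L(I)$. We claim that $w\le\frac1N\int_I\lambda_L$. We may assume that $w>0$ and, by shrinking $I$, that $a$ is the release time of a light job. Choose a power of two $T$ with $c(T)<w/2\le c(2T)$. Since $w\le c(b-a)$, the time $t=b-T$ is later than $a$. The light jobs in $I$ that are released after $t$ have volume at most $c(T)<w/2$. Hence
\[
c(T)<w/2<W^L_t(I)\le2c(2T).
\]
Once the algorithm has acted at time $t$, the pair $(a,T)$ is not due. So $S(I)\ge2W^L_t(I)>w$, which proves the claim.

Finally, $N\ge8$ gives $e^{1+2/N}+1/N\le e+8/N\le e+\varepsilon$. The speed of the processor is at least $\lambda$, so \eqref{hall} holds. \qed
\end{proof}

The next lemma allows us to choose the transitions with hindsight.

\begin{lemma}\label{follow}
If $Y$ is a schedule with $Y(t)\ge D(t)$ for all $t$, then LL uses energy at most $2E(Y)$.
\end{lemma}
\begin{proof}
Let $\Delta$ be the total size of the jumps of $x$. The processor moves up only when $D$ does, and then it moves to $D$ from a height of at least $x$. So its transitions cost at most $\Delta$. In Case III its power equals the rate at which $x$ falls, which costs at most $\Delta$ in total. In Case II its power is $p(D)\le p(Y)$.

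Consider the potential $\Phi=\max\{0,h(Y)-x\}$, which starts at $0$. If $Y$ and $x$ change together, let $Y$ move first. The moves of $Y$ increase $\Phi$ by at most the transition energy of $Y$. A jump of $x$ ends at $h(D)\le h(Y)$, so it decreases $\Phi$ by its size. The fall of $x$ increases $\Phi$ only while $x\le h(Y)$. At such times $\omega(x)\le Y$, so the rate of increase is at most $p(Y)$. Since $\Phi\ge0$, it follows that $\Delta$ is at most the transition energy of $Y$ plus the integral of $p(Y)$ over the times of Case III. Adding the three costs proves the lemma. \qed
\end{proof}

We build $Y$ as a pointwise maximum, written $\vee$, of simpler schedules.

\begin{lemma}\label{join}
Let $X$ and $X'$ be schedules, with $X'$ piecewise constant. Then $E(X\vee X')\le E(X)+E(X')$. If, for every $z\ge0$, each component of $\{t:h(X')>z\}$ meets $\{t:h(X)>z\}$, then $E(X\vee X')\le E(X)+\int p(X')$.
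\end{lemma}
\begin{proof}
We have $p(X\vee X')\le p(X)+p(X')$. The transition energy of $X$ is $\int_0^\infty n_X(z)\,dz$, where $n_X(z)$ is the number of components of $\{t:h(X)>z\}$. Always $n_{X\vee X'}\le n_X+n_{X'}$, and under the additional hypothesis $n_{X\vee X'}\le n_X$. \qed
\end{proof}

From now on, fix any schedule $X^*$ that completes the jobs without extra speed. Let $E^*<\infty$ be its energy and $s^*(t)$ its speed. Its work on a job is divided proportionally among the parts of that job. We will use the following \emph{covering fact}: a finite family of closed intervals has a subfamily with the same union that covers no point more than twice. Any minimal subfamily with the same union has this property.

When $g=1$, a \emph{period} is a maximal interval $Q$ in which $X^*$ is active. Let $B_Q$ be the energy spent in $Q$ on power and on raising the speed, counted from speed $0$ at the start of $Q$. Then $\sum_QB_Q\le E^*$ and $|Q|\le B_Q$, and every speed $s$ used in $Q$ has $V(s)\le B_Q$.

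\begin{lemma}\label{period}
If $g=1$, the work done by $X^*$ in a period $Q$ is at most $2B_Q\,\nu(B_Q)$.
\end{lemma}
\begin{proof}
All sufficiently small $\theta_j$ satisfy $\theta_j\le s_{\max}$ and $P(\theta_j)\le2$. So if $\nu(B_Q)=0$, then $V(s)>B_Q$ for every $s>0$ and no work is done.

Otherwise let $\nu(B_Q)=\theta_j$ and $\theta=\theta_{j+1}$. We claim that $s\le\theta P(s)$ for every speed $s$ used in $Q$. For $s<\theta$ this follows from $P\ge1$. If $s\ge\theta$, then $\theta\le s_{\max}$ and $V(\theta)\le B_Q$. The maximality of $j$ gives $\theta\eta(\theta)>1$, and so $s\le\theta s\eta(s)\le\theta P(s)$. Integrating over $Q$ bounds the work by $\theta B_Q\le2B_Q\nu(B_Q)$. \qed
\end{proof}

Let $U$ be the union of the windows of the heavy jobs.

\begin{lemma}\label{static}
$g\,|U|\le513NE^*$.
\end{lemma}
\begin{proof}
We may assume that $g=1$. For each heavy job, choose a full interval of the filter of Step 1 that contains its window. We claim that the periods meeting a chosen interval $I$ satisfy $\sum B_Q\ge|I|/(128N)$. This is clear if one of them has $B_Q>|I|/2$. Otherwise, by Lemma~\ref{period}, the work of $X^*$ in $I$ is at most $2\nu(|I|/2)\sum B_Q$. This work is positive, so $\nu(|I|/2)>0$. It is also at least $c(|I|)=|I|\,\nu(|I|/2)/(64N)$, and the claim follows.

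Apply the covering fact to the chosen intervals. Among those that remain, the intervals contained in a period have total length at most $2E^*$. Each of the others contains an endpoint of every period that it meets, so a period meets at most four of them. By the claim, their total length is at most $512NE^*$. \qed
\end{proof}

\begin{lemma}\label{heavy}
There is a schedule $Y_H$ whose speed is at least $\lambda_H$ at all times and whose energy is at most $521NE^*$.
\end{lemma}
\begin{proof}
Let $Z_j$ be the union of the intervals that are full in lane $j$ at the end. A full interval $I$ is the union of the windows kept in it, since otherwise the capacity of the lane would give $W_j(I)<\theta_j|I|$. So there are finitely many full intervals, and $Z_j\subseteq U$. If two full intervals $I$ and $I'$ meet, then
\[
W_j(I\cup I')\ge W_j(I)+W_j(I')-W_j(I\cap I')\ge\theta_j|I\cup I'|,
\]
so their union is full. Hence lane $j$ keeps volume exactly $\theta_j|Z_j|$ with windows in $Z_j$. Everything kept by lanes $j+N,j+2N,\dots$ also has its window in $Z_j$. Moreover, $Z_j=U$ for all sufficiently small $j$, and $Z_j=\emptyset$ for all sufficiently large $j$.

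For $t\in U$ let $y(t)=\max\{\theta_{j-1}:t\in Z_j\}$, and let $y=0$ elsewhere. Then $y$ is a step function. We have $y\ge\lambda_H$, because $t\in Z_{j(t)-N}$ for $t\in U$.

Fix $m\in\mathbb Z$. Let $F=\{y\ge\theta_m\}=\bigcup_{j>m}Z_j$, and let $R$ be the work that $X^*$ does at speeds of at least $\theta_m$. In a full interval $I$ of a lane $j>m$, the schedule $X^*$ does work at least $(1+1/N)\theta_m|I|$. At least $\theta_m|I|/N$ of this work is done at speeds of at least $\theta_m$. In particular,
\begin{equation}\label{touch}
\text{every component of }\{y\ge\theta_m\}\text{ contains a time at which }s^*\ge\theta_m .
\end{equation}
The covering fact also gives $\theta_m|F|\le2NR$.

Now let $m<i\le m+N$. The volume kept in one column consists of disjoint parts of jobs, so
\[
\theta_i|Z_i|+\sum_{l\ge1}\theta_{i+lN}|Z_{i+lN}|\le\int_{Z_i}s^*\le\theta_m|Z_i|+R .
\]
Since $\theta_i>\theta_m$, the sum over $l$ is at most $R$. Adding over the $N$ values of $i$, we obtain
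\begin{equation}\label{tail}
\int_{\{y\ge\theta_m\}}y\ \le\ e\theta_m|F|+\sum_{j>m+N}\theta_j|Z_j|\ \le\ (2e+1)NR\ \le\ 7N\int_{\{s^*\ge\theta_m\}}s^* .
\end{equation}

By \eqref{touch}, $y\le s_{\max}$. For $z\ge0$, apply \eqref{tail} to the least positive value $\theta_m$ of $y$ with $\eta(\theta_m)>z$, if there is one. As $\eta$ is nondecreasing, this gives $\int_{\{\eta(y)>z\}}y\le7N\int_{\{\eta(s^*)>z\}}s^*$. Integrating over $z$ yields
\[
\int y\,\eta(y)\le7N\int s^*\eta(s^*)\le7NE^* .
\]

Let $X'$ run at speed $y$ on $U$ and stay in the bottom state elsewhere. Put $Y_H=X^*\vee X'$. By \eqref{touch}, the second part of Lemma~\ref{join} applies. With Lemma~\ref{static} it gives $E(Y_H)\le E^*+g|U|+7NE^*\le521NE^*$. \qed
\end{proof}

We turn to the leases, and assume that $g=1$ and that at least one lease is taken. Number them $1,\dots,M$ in the order in which they are taken. Lease $n$ is taken at time $t_n$ for the pair $(a_n,T_n)$. Its length is $\ell_n=\max\{T_n,\varphi(G_n)\}$, where $G_1=\infty$ and $G_n=t_n-t_{n-1}$ for $n>1$. Its \emph{core} is $K_n=[t_n,t_n+T_n]$. Put $I_n=[a_n,t_n+T_n]$ and $v_n=W^L_{t_n}(I_n)$. Let $S_n$ be the supply of $I_n$ just before lease $n$ is taken. By \eqref{due},
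\begin{equation}\label{short}
c(T_n)<v_n\qquad\text{and}\qquad S_n<2v_n\le\frac{u(T_n)}{8N}.
\end{equation}
Let $A_n$ be the set of light jobs counted in $v_n$ but not in any $v_m$ with $m<n$. These sets are disjoint.

\begin{lemma}\label{structure}
The leases have the following properties.
\begin{enumerate}
\item[(i)] If $m<n$ and $t_m\ge a_n$, then $\ell_m<T_n$. In particular, $T_m\le T_n/2$ and $K_m\subseteq I_n$.
\item[(ii)] $\sum_nT_n\le4\,|\bigcup_nK_n|$.
\item[(iii)] The volume of $A_n$ is at least $v_n/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) If $\ell_m\ge T_n$, then lease $m$ reserves a speed of at least $\nu(T_n)$ on $[t_m,t_m+T_n]\subseteq I_n$. So $S_n\ge u(T_n)/N$, contrary to \eqref{short}. The remaining statements follow because $T_m\le\ell_m$ and both $T_m$ and $T_n$ are powers of two.

(ii) First, $T_{n+1}\le T_n$ implies $t_{n+1}\ge t_n+T_n/2$. Otherwise lease $n$ would cover the first half of $K_{n+1}$ at a speed of at least $\nu(T_{n+1})$, and $S_{n+1}\ge u(T_{n+1})/(2N)$ would contradict \eqref{short}.

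Now take any block of consecutive leases. Mark its last lease and every other lease $n$ in it with $T_{n+1}\le T_n$. The first halves of the marked cores have disjoint interiors. Both $T$ and $u(T)$ at least double from an unmarked lease to the next lease. So the marked leases account for at least half of $\sum T_n$, and at least half of $\sum u(T_n)$, over the block. Taking the block of all leases proves (ii).

(iii) A job counted in both $v_m$ and $v_n$, with $m<n$, is released in $[a_n,t_m]$. The leases $m<n$ with $t_m\ge a_n$ form a block, and their cores lie in $I_n$ by (i). The first half of a marked core $K_m$ contributes at least $u(T_m)/(2N)$ to $S_n$. Summing over this block and using \eqref{short}, we get
\[
\sum_mv_m\le\sum_m\frac{u(T_m)}{16N}\le\frac{S_n}{4}<\frac{v_n}{2}.
\]
This proves (iii). \qed
\end{proof}

\begin{lemma}\label{cores}
$\sum_nT_n\le1032NE^*$.
\end{lemma}
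\begin{proof}
We bound the union of the cores, and distinguish two kinds of lease.

\smallskip\noindent\textbf{Case 1: Every period $Q$ in which $X^*$ works on $A_n$ has $B_Q\le T_n/2$.}
Spread each $B_Q$ evenly over the work done in $Q$. By Lemma~\ref{period}, $\nu(T_n/2)>0$ and each unit of work on $A_n$ receives at least $1/(2\nu(T_n/2))$. By Lemma~\ref{structure}(iii) and \eqref{short}, the set $A_n$ receives at least
\[
\frac{c(T_n)}{4\nu(T_n/2)}=\frac{T_n}{256N}.
\]
The sets $A_n$ are disjoint, so these cores have total length at most $256NE^*$.

\smallskip\noindent\textbf{Case 2: $X^*$ works on $A_n$ in a period $Q$ with $T_n<2B_Q$.}
Assign the lease to one such $Q$, and note that $Q$ meets $I_n$. Fix $Q$ and let $q$ be its right endpoint. The cores assigned to $Q$ with $t_n\le q$ meet the closure of $Q$. So they lie in one interval of length $|Q|+4B_Q\le5B_Q$. If $m<n$ are both assigned to $Q$ and taken after $q$, then $t_m>q\ge a_n$, and $T_m\le T_n/2$ by Lemma~\ref{structure}(i). Hence these later cores have total length at most $4B_Q$.

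\smallskip
Altogether $|\bigcup_nK_n|\le(256N+9)E^*\le258NE^*$. Now apply Lemma~\ref{structure}(ii). \qed
\end{proof}

\begin{lemma}\label{light}
There is a piecewise constant schedule $Y_L$ whose speed is $\lambda_L$ and whose energy is at most $15482NE^*$.
\end{lemma}
\begin{proof}
Write $\Sigma=\sum_nT_n$. We first show that
\begin{equation}\label{wake}
\sum_n\varphi(G_n)\le3E^*+3\Sigma .
\end{equation}
For the last lease, $\varphi(G_M)\le L_k\le E^*$. If $n<M$ and $t_n\ge a_{n+1}$, then $\varphi(G_n)\le\ell_n<T_{n+1}$ by Lemma~\ref{structure}(i). These indices contribute at most $\Sigma$. It remains to consider the set $\mathcal N=\{n<M:t_n<a_{n+1}\}$.

Let $X'$ be idle on every core that contains a time at which $X^*$ is active, and in the bottom state elsewhere. By the second part of Lemma~\ref{join}, the schedule $\widetilde X=X^*\vee X'$ has energy at most $E^*+\Sigma$. Let $n\in\mathcal N$. The schedule $X^*$ is active somewhere in $I_{n+1}=[a_{n+1},t_{n+1}]\cup K_{n+1}$. So $\widetilde X$ is active at some time $q_n\in[a_{n+1},t_{n+1}]\subseteq(t_n,t_{n+1}]$.

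Consider the members of $\mathcal N$ of one parity, in increasing order. For the first member $n$, the schedule $\widetilde X$ spends at least $L_k\ge\varphi(G_n)$ up to time $q_n$. If $m<n$ are successive members, then $q_m\le t_{m+1}\le t_{n-1}$, so $q_n-q_m\ge G_n$. Let $i$ be the deepest sleep state of $\widetilde X$ between $q_m$ and $q_n$, with $i=0$ if it does not sleep. Then $\widetilde X$ spends at least $g_iG_n+L_i\ge\varphi(G_n)$ in $(q_m,q_n]$. Hence each parity contributes at most $E^*+\Sigma$, which proves \eqref{wake}.

Let $Y_L$ run at speed $\lambda_L$ during the leases, and stay in the bottom state before and after all of them. Each gap between leases ends at some $t_n$. For the least such $n$, the gap has length at most $G_n$, and $Y_L$ spends it in the state that attains $\varphi(G_n)$. Lease $n$ costs at most $2\ell_n$ for power and at most $V(\nu(\ell_n))\le\ell_n$ for raising the speed. By \eqref{wake} and Lemma~\ref{cores},
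\[
E(Y_L)\le\sum_n\bigl(3\ell_n+\varphi(G_n)\bigr)\le3\Sigma+4\sum_n\varphi(G_n)\le15\Sigma+12E^*\le15482NE^* .
\]
This proves the lemma. \qed
\end{proof}

\noindent\emph{Proof of Theorem~\ref{main}.}
All deadlines are met by Lemma~\ref{feasible}. Let $Y=Y_H\vee Y_L$, or $Y=Y_H$ if there are no leases. Then $Y\ge D$, and $E(Y)\le16003NE^*$ by Lemmas~\ref{join}, \ref{heavy} and~\ref{light}. Since $N\le9/\varepsilon$, Lemma~\ref{follow} bounds the energy of LL by $3\cdot10^5E^*/\varepsilon$. This holds for every feasible schedule $X^*$. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{poly}.}
Take $\varepsilon=1/\mu$, and run at speed $(e+\varepsilon)s$ whenever LL chooses speed $s$. This multiplies the energy by at most $(e+1/\mu)^\mu\le2e^\mu$. \qed

\medskip\noindent\emph{Proof of Corollary~\ref{finite}.}
For $0\le s\le s_r$, let $\bar s$ be the least $s_i\ge s$. Define an auxiliary processor with speeds $[0,s_r]$ by
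\[
P'(s)=P(s_1)+s\,\eta(\bar s)\qquad\text{and}\qquad V'(s)=V(\bar s)-V(s_1).
\]
Its sleep states are the real idle state and the real sleep states, with wake-up energies increased by $V(s_1)$. The auxiliary speed $s$ has the same height as the real speed $\bar s$. Also $P'(s_i)\le2P(s_i)$ and $P(\bar s)\le\beta P'(s)$.

A real schedule of energy $E^*$ is thus an auxiliary schedule of energy at most $2E^*$. Steps 1--3 and their analysis do not use continuity, so we may run them on the auxiliary processor. Round up the resulting positive demands, and the active states of $Y$, from $s$ to $\bar s$. This gives a real schedule of energy $O(\beta E^*/\varepsilon)$ that meets the rounded demand. Step 4 and Lemma~\ref{follow} apply unchanged to the finitely many real states. \qed

\section{Lower Bounds}

A randomized algorithm must always meet the deadlines, and we consider its expected energy on a fixed instance. Part (a) below adapts the lower bound for maximum speed in \cite{bkp}. Part (b) is a binary search argument.

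\medskip\noindent\emph{Proof of Theorem~\ref{lower}(a).}
Suppose that some algorithm has ratio $R$. Choose $\rho\in(0,1)$ with $\sigma<e\rho^2$ and put $w=\ln(1/\rho)$. Choose $n$ so large that
\begin{equation}\label{choice}
nw>\frac{\sigma}{e\rho^2}\bigl((n-1)w+1\bigr).
\end{equation}
For a large number $H$, let job $i\in\{0,\dots,n-1\}$ have release time $r_i=1-\rho^i$, deadline $1$ and volume $Hw$.

Consider the instance that stops after job $i$. For $l\le i$ and $z=(i-l+1)w$, the volume in $[r_l,1]$ divided by its length is
\[
H\rho^{-(i+1)}ze^{-z}\le b_i,\qquad\text{where } b_i=\frac{H}{e\rho^{i+1}} .
\]
So the constant speed $b_i$ on $[0,1]$ suffices. For large $H$ it costs at most $L_k+V(b_i)+P(b_i)\le2e^{b_i}$.

Let $m_i$ be the expected maximum speed that the algorithm pays for on this instance. Jensen's inequality gives $e^{m_i}-1\le2Re^{b_i}$. Hence $m_i\le b_i+\ln(2R+1)\le b_i/\rho$ for large $H$.

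On the complete instance, the algorithm behaves before $r_{i+1}$ as it does when job $i$ is the last. Its expected work in $[r_i,r_{i+1})$ is therefore at most
\[
\sigma\rho^i(1-\rho)\frac{b_i}{\rho}\le\frac{\sigma Hw}{e\rho^2}.
\]
Its expected work in $[r_{n-1},1]$ is at most $\sigma H/(e\rho^2)$. By \eqref{choice}, the total is less than the volume $nHw$, a contradiction. \qed

\medskip\noindent\emph{Proof of Theorem~\ref{lower}(b).}
Fix $n\ge2$ and let $b_i=(\sigma n)^i$ for $1\le i\le2^n$. Choose $i^*$ uniformly from this range. The instance has $n$ consecutive rounds, which perform a binary search for $i^*$. In a round, let $m$ be the largest index in the lower half of the remaining range, and put $a=b_{m+1}/\sigma$.
\begin{itemize}
\item If $i^*>m$, the round has length $\tau=b_{2^n}^{-\alpha}/n$. One job of volume $b_{m+1}\tau$ is released, and its window is the round.
\item If $i^*\le m$, the round has length $a^{-\alpha}$ and no job is released.
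\end{itemize}
The constant speed $b_{i^*}$ meets all deadlines. It costs at most $1/n$ in a round of the first kind, and at most $(b_m/a)^\alpha\le1/n$ in a round of the second kind. With two changes of speed, the optimum is at most $3$.

Given the past, the two kinds of round are equally likely. If the speed of the algorithm just before a round is below $a$, a round of the first kind forces a change. If it is at least $a$, a round of the second kind costs at least $1$, either for a change or for power. So the expected cost is at least $n/2$, and for some $i^*$ the ratio is at least $n/6$. Since $n$ is arbitrary, the ratio is unbounded. \qed

\section{Conclusion}

We have shown that any speed above $e$ gives one competitive ratio for all processors with additive transition costs whose dynamic energy per unit of work is nondecreasing, and that no speed below $e$ does. We do not know whether the ratio stays bounded at speed exactly $e$, or whether the factor $\beta$ in Corollary~\ref{finite} is needed. It is also open whether a constant speed gives a constant ratio for arbitrary nondecreasing power functions. Such functions cannot simply be replaced by their convex envelopes, because alternating between two speeds is no longer free.

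\end{document}
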